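# A SHORT PROOF OF MONOTONE CONVERGENCE OF THE SEMISMOOTH NEWTON METHOD FOR UNILATERALLY CONSTRAINED PROBLEMS WITH AN M-MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual active set strategy is considered for finite-dimensional complementarity problems with sign constraints on a subset of the unknowns. For a nonsingular M-matrix, Hintermüller, Kovtunenko and Kunisch proved global, monotone and locally superlinear convergence. A short, self-contained proof of their theorem is given. It rests on one termwise inequality which compares the Newton step with its absolute value, and it needs no Schur complement, no M-matrix theory and no passage to the limit. The same inequality yields global convergence, without monotonicity, when the Schur complement exists and equals $M+K$, where $M$ is a nonsingular M-matrix and $\|M^{-1}\|_1\|K\|_1<1$.

AMS Subject Classification 90C33, 49M15, 65K15.

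## 1. Introduction

Discretized obstacle and contact problems lead to quadratic programs of the form

$$\text{minimize}\quad \tfrac12u^\top Lu-f^\top u\quad\text{subject to } u\in\mathbb R^N,\ u_B\ge0. \tag{1}$$

Here $L\in\mathbb R^{N\times N}$ is symmetric and positive definite, $f\in\mathbb R^N$, and $B\subset C:=\{1,\dots,N\}$ collects the constrained indices. With $D=C\setminus B$, the optimality system of (1) reads

$$Lu+\lambda=f,\qquad u_B\ge0,\quad\lambda_B\le0,\quad u_B^\top\lambda_B=0,\qquad\lambda_D=0. \tag{2}$$

We work with (2), which also makes sense for nonsymmetric $L$.

The semismooth Newton method for (2) coincides with a primal-dual active set strategy [6]. The main theorem of Hintermüller, Kovtunenko and Kunisch [7, Thm. 3.1] concerns the case where $L$ is a nonsingular M-matrix. It states that the method converges from every starting point with a locally superlinear rate, that $u_B^k$ increases from the first iterate on, and that it is feasible from the second iterate on.

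The proof in [7], modelled on that for $B=C$ in [6], passes to a Schur complement. It quotes the M-matrix property of this complement and sign properties of the inverses of its principal blocks. It then treats monotonicity, feasibility, the upper bound and the sign of the multiplier one after another, and takes a limit. The rate comes from the general theory of semismooth Newton methods.

Finite termination for M-matrices is known as well; see [9]. The shortest proofs we are aware of regard the method, for $B=C$, as policy iteration. They are due to Bokanowski, Maroso and Zidani [3] and to Reisinger and Witte [13, Thm. 2.2, Cor. 2.3]. These proofs rely on the fact that each of the $2^N$ matrices obtained by replacing rows of $L$ with unit rows has a nonnegative inverse. In [13] this fact is quoted, and monotonicity is followed by separate arguments for feasibility and for the number of row changes. Brugnano and Sestini [4] use the same fact to obtain nested index sets from a particular starting point.

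Our proof shares with these works the comparison of consecutive iterates and the nested index sets. It is simpler in two respects.

- The auxiliary matrices and the results quoted about them disappear. The Newton step $d$ satisfies $L|d|\le Ld$ by a one-line computation, and this forces $d=|d|$. In the setting of (1), this argument inverts no matrix.
- One sign observation then gives both feasibility and termination. The upper bound requires no argument of its own.

The gain over [3, 13] is modest, since those proofs are already short. However, the computation also covers the perturbation result [7, Thm. 3.2], whose proof is left to [6] in that paper, and it gives an explicit smallness condition.

The ingredients are classical. The computation is a matrix form of Kato's inequality [10], and it is akin to Ostrowski's estimates by comparison matrices [12]. The minimum principle it proves belongs to the standard theory of M-matrices [2]. No result from these sources is assumed below.

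Section 2 recalls the algorithm and settles its local behavior. Section 3 contains the proof of the main theorem, followed by the perturbation result. Inequalities, maxima and absolute values of vectors are understood componentwise.

## 2. The algorithm and its local convergence

Fix $\alpha>0$. We write $y=(u,\lambda)$, where $\lambda_B$ is always extended by $\lambda_D=0$. In this notation the method of [7] is the following.

**Algorithm 1.**

(0) *Pick any $y^0$ and put $k=0$.*

(1) *Determine the active and inactive sets*

$$A^k=\{i\in B: u_i^k+\alpha\lambda_i^k<0\},\qquad I^k=B\setminus A^k. \tag{3}$$

(2) *Stop if $k\ge1$ and $A^k=A^{k-1}$.*

(3) *Compute $y^{k+1}$ from the square linear system*

$$Lu+\lambda=f,\qquad u_i=0\ \text{ for } i\in A^k,\qquad\lambda_i=0\ \text{ for } i\notin A^k. \tag{4}$$

(4) *Increase $k$ by one and return to step 1.*

After termination we continue the sequence by its last element, which is what step 3 would produce. The next statement holds for every square matrix $L$. Its second part is the familiar one-step exactness of Newton's method for piecewise linear equations; compare [5].

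**Theorem 2.1.** (a) *If Algorithm 1 stops at iteration $k$, then $y^k$ solves (2).*

(b) *Let $y^*$ solve (2), and let (4) be uniquely solvable for every active set. Then $y^{k+1}=y^*$ whenever $y^k$ lies in a certain neighborhood of $y^*$. In particular, the local convergence is superlinear.*

*Proof.* (a) On $A^k=A^{k-1}$ we have $u_i^k=0$, so $\lambda_i^k<0$ by (3). On $I^k=I^{k-1}$ we have $\lambda_i^k=0$, so $u_i^k\ge0$.

(b) For $y^k$ near $y^*$ and $i\in B$, (3) shows that $u_i^*>0$ implies $i\in I^k$, and that $\lambda_i^*<0$ implies $i\in A^k$. Hence $y^*$ solves (4). □

## 3. Global convergence results

**Definition 3.1.** *A square matrix $Q$ is a* nonsingular M-matrix *if $Q_{ij}\le0$ for $i\ne j$, and $Q$ is positive definite or has a nonnegative inverse.*

The first alternative is the setting of [7], where $L$ is positive definite throughout. The second is the usual definition, and it admits nonsymmetric matrices. We treat both at once.

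**Lemma 3.1.** *Let $Q$ be a nonsingular M-matrix. If*

$$\max(d,Qd)\ge0, \tag{5}$$

*then $d\ge0$.*

*Proof.* Put $s_i=1$ if $d_i\ge0$, and $s_i=-1$ otherwise. Then

$$(Q|d|)_i=\sum_jQ_{ij}|d_j|\le\sum_jQ_{ij}s_id_j=s_i(Qd)_i, \tag{6}$$

because the terms with $j=i$ agree and $Q_{ij}\le0$ for $j\ne i$. By (5), $s_i=1$ or $(Qd)_i\ge0$, so $s_i(Qd)_i\le(Qd)_i$. Thus $w=|d|-d\ge0$ satisfies $Qw\le0$. Multiplying by $w^\top$ in the definite case, and by $Q^{-1}$ in the other, gives $w=0$. □

We now prove [7, Thm. 3.1]. The monotonicity is obtained for all components of $u^k$, not only the constrained ones.

**Theorem 3.1.** *Let $L$ be a nonsingular M-matrix. Then (2) has exactly one solution $y^*$. For every $y^0$, Algorithm 1 is well-defined and stops at $y^*$ with $k\le|B|+2$. The local rate of convergence is superlinear, and*

$$u^k\le u^{k+1}\le u^*\quad\text{for all }k\ge1,\qquad u_B^k\ge0\quad\text{for all }k\ge2. \tag{7}$$

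*Proof.* (i) *Well-posedness.* In the setting of (1) this follows from strict convexity. In general, let $(u,\lambda)$ and $(v,\mu)$ both solve (2), and put $d=u-v$. Then $Ld=\mu-\lambda$ vanishes on $D$. If $i\in B$ and $d_i<0$, then $v_i>0$, so $\mu_i=0$ and $(Ld)_i=-\lambda_i\ge0$. Hence $d$, and by symmetry $-d$, satisfies (5) with $Q=L$, and $d=0$. Likewise, if $(d,\mu)$ solves the homogeneous version of (4), then $d_i=0$ or $(Ld)_i=0$ for each $i$. Again $\pm d$ satisfy (5), so $d=\mu=0$. Thus (2) has at most one solution and (4) has exactly one.

(ii) *Monotonicity.* Let $k\ge1$. Since $u_i^k\lambda_i^k=0$ for each $i$, we read off from (3) that

$$u_i^k\le0\ \text{ on }A^k,\qquad u_i^k\ge0\ \text{ and }\ \lambda_i^k\ge0\ \text{ on }I^k. \tag{8}$$

By (4), the step $d=u^{k+1}-u^k$ therefore satisfies

$$d_i=-u_i^k\ge0\ \text{ for } i\in A^k,\qquad(Ld)_i=\lambda_i^k\ge0\ \text{ for } i\notin A^k.$$

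This is (5) with $Q=L$, so $u^{k+1}\ge u^k$.

(iii) *Conclusion.* On $I^k$ we now have $u_i^{k+1}\ge u_i^k\ge0$ and $\lambda_i^{k+1}=0$, while $u_i^{k+1}=0$ on $A^k$. Hence $u_B^{k+1}\ge0$ and $I^k\subset I^{k+1}$. The chain $I^1\subset I^2\subset\dots\subset B$ can grow at most $|B|$ times, so the algorithm stops with $k\le|B|+2$. By Theorem 2.1, its last iterate is the solution $y^*$ and the local rate is superlinear. Finally, $u^*$ is the last term of the increasing sequence $(u^k)_{k\ge1}$, which completes (7). □

For elasticity problems $L$ is usually not an M-matrix. For this reason [7] also considers perturbations in the Schur complement

$$S=L_{BB}-L_{BD}L_{DD}^{-1}L_{DB},$$

where $S=L$ if $D=\emptyset$. The next theorem contains [7, Thm. 3.2]. It is not needed for Theorem 3.1. As in [6], cycling is excluded by a linear merit function, which here comes directly from (6). By $\|\cdot\|_1$ we denote the $\ell_1$-norm and the matrix norm it induces.

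**Theorem 3.2.** *Let $L_{DD}$ be invertible, and let $S=M+K$ with a nonsingular M-matrix $M$ and*

$$\theta:=\|M^{-1}\|_1\|K\|_1<1.$$

*Then (2) has exactly one solution $y^*$. For every $y^0$, Algorithm 1 is well-defined and stops at $y^*$ after finitely many iterations. The local rate of convergence is superlinear.*

*Proof.* By Lemma 3.1, $Mx\ge0$ implies $x\ge0$. So $M^{-1}$ exists and is nonnegative in both cases of Definition 3.1.

Suppose that $\max(x,Sx)\ge0$. Inequality (6) for $M$ and $x$ gives

$$(M|x|)_i\le s_i(Sx)_i-s_i(Kx)_i\le(Sx)_i+|(Kx)_i|.$$

We apply $M^{-1}$ and sum over the components. With $m(x)=\sum_i(M^{-1}Sx)_i$ this yields

$$(1-\theta)\|x\|_1\le m(x). \tag{9}$$

In parts (i) and (ii) of the previous proof, condition (5) was verified without any assumption on $L$. Each vector $d$ occurring there also satisfies $(Ld)_D=0$. Consequently $d_B$ determines $d$, we have $(Ld)_B=Sd_B$, and (9) applies to $x=d_B$.

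In part (i), inequality (9) holds for both $d_B$ and $-d_B$. Since $m$ is linear, $d=0$, and well-posedness follows as before.

In part (ii), we obtain $m(u_B^{k+1})>m(u_B^k)$ for $k\ge1$, unless $u^{k+1}=u^k$. As $y^k$ is determined by $A^{k-1}$, there are only finitely many possible iterates. Hence $u^{k+1}=u^k$ for some $k\ge1$. Then $\lambda^{k+1}=\lambda^k$ and $A^{k+1}=A^k$, so the algorithm stops. Theorem 2.1 gives the remaining assertions. □

Without further assumptions, the value $\theta=1$ cannot be admitted. Indeed, for $B=C=\{1\}$, $M=1$, $K=-1$ and $f=1$, system (2) has no solution.

We make no claim of priority for the range $\theta<1$. It makes $S$ an H-matrix with positive diagonal. Such matrices belong to the class of Mangasarian [11], for which Aganagić [1] gave a convergent Newton-type method. Diagonally dominant systems are also studied by Ito and Kunisch [8].

## REFERENCES

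[1] M. Aganagić, Newton's method for linear complementarity problems, Math. Prog. 28 (1984), pp. 349–362.

[2] A. Berman, R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, Academic Press, New York, 1979.

[3] O. Bokanowski, S. Maroso, H. Zidani, Some convergence results for Howard's algorithm, SIAM J. Numer. Anal. 47 (2009), pp. 3001–3026.

[4] L. Brugnano, A. Sestini, Iterative solution of piecewise linear systems for the numerical solution of obstacle problems, J. Numer. Anal. Ind. Appl. Math. 6 (2011), pp. 67–82; arXiv:0912.3222.

[5] A. Fischer, C. Kanzow, On finite termination of an iterative method for linear complementarity problems, Math. Prog. 74 (1996), pp. 279–292.

[6] M. Hintermüller, K. Ito, K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, SIAM J. Optim. 13 (2003), pp. 865–888.

[7] M. Hintermüller, V. Kovtunenko, K. Kunisch, Semismooth Newton methods for a class of unilaterally constrained variational problems, Adv. Math. Sci. Appl. 14 (2004), pp. 513–535.

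[8] K. Ito, K. Kunisch, Convergence of the primal-dual active set strategy for diagonally dominant systems, SIAM J. Control Optim. 46 (2007), pp. 14–34.

[9] T. Kärkkäinen, K. Kunisch, P. Tarvainen, Augmented Lagrangian active set methods for obstacle problems, J. Optim. Theory Appl. 119 (2003), pp. 499–533.

[10] T. Kato, Schrödinger operators with singular potentials, Israel J. Math. 13 (1972), pp. 135–148.

[11] O. L. Mangasarian, Linear complementarity problems solvable by a single linear program, Math. Prog. 10 (1976), pp. 263–270.

[12] A. Ostrowski, Über die Determinanten mit überwiegender Hauptdiagonale, Comment. Math. Helv. 10 (1937), pp. 69–96.

[13] C. Reisinger, J. H. Witte, On the use of policy iteration as an easy way of pricing American options, SIAM J. Financial Math. 3 (2012), pp. 459–478; arXiv:1012.4976.
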